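\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\He}{He}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Worst-Case Error of Causal Information Integration\\ with Finitely Many Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal Information Integration, introduced by Langer and Ay, is the KL-divergence from a system to a split model whose nodes are coupled only through a latent exterior influence. The definition allows the latent variable arbitrarily many states, whereas the em-algorithm works with a fixed number $m$. We study the resulting error in the worst case over stationary systems of $n$ nodes with $q$ states each, for fixed $q$. Sampling bounds the error by $q^n/m$, and Carath\'eodory's theorem makes it zero for $m\geq d^n$, where $d=q^2-q+1$. We construct systems showing that the sampling bound is sharp up to a constant factor for all $m$ between $q^n$ and $d^n/n^{O(\log n)}$. For systems whose Causal Information Integration is zero, we determine the exponential rate of the worst-case error at $m=\lceil q^{\beta n}\rceil$, $1\leq\beta<\log_q d$. It equals the general rate up to $\beta=2-1/q$ and is strictly faster beyond this point. In the latter range, causal cross-connections therefore make the measure exponentially harder to approximate.
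\end{abstract}

\textit{keywords:} Integrated Information; Latent Variables; KL-Divergence; Approximation Error; Local Polytope

\section{Introduction}

Integrated Information Theory \cite{Tononi} asks how far a network is from a collection of parts that evolve separately. In the information geometric approach \cite{Ay,Oizumi} this distance is the KL-divergence to a split model, from which the causal cross-connections have been removed. Langer and Ay propose in Reference \cite{LA} a split model in which all nodes may depend on a common latent variable $W$. They call the resulting measure Causal Information Integration, $\Phi_{CII}$.

The definition of $\Phi_{CII}$ places no bound on the state space of $W$. In order to calculate it, Langer and Ay fix $|\mathcal W|=m$ and apply the em-algorithm, whose best possible output is a value $\Phi^m_{CII}\geq\Phi_{CII}$. In their experiments on Ising models these values settle as $m$ grows. The purpose of this article is to determine how fast they can be guaranteed to settle. The question concerns the global minimum, so our lower bounds apply to every algorithm that fits the model with $m$ hidden states.

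Earlier work treats mainly exact representation. Suppose that there are $n$ nodes with $q$ states. If the two points in time are independent and $q$ is a prime power, then $q^{n-1}$ hidden states are necessary and sufficient. This theorem of Mont\'ufar \cite{Montufar} is used in Reference \cite{LA}, and upper bounds on the error for smaller $m$ are collected in Reference \cite{MRA}. In general the kernels of the split model form the local polytope of a Bell scenario \cite{Fine,Brunner}, and the KL-divergence to this polytope was studied by van Dam, Gill and Gr\"unwald \cite{vDGG}. Its dimension is $d^n-1$ with $d=q^2-q+1$, see Reference \cite{Pironio}. Donohue and Wolfe show in Reference \cite{DW} that the number of hidden states needed to fill it lies between $d^{n-1}$ and $d^n$. Upper bounds of this kind extend to networks \cite{RGW}. The lower bound counts dimensions, and so it does not tell us whether the error with fewer states is of any appreciable size.

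Approximation can be much cheaper. Uchibori et al.~\cite{UZAS} show that $O(n/\varepsilon^2)$ hidden states reproduce every single transition probability of a split system within $\varepsilon$, although this does not control the KL-divergence. Li and Barron \cite{LB} obtain an error of order $1/m$ in KL-divergence for general mixture models, with a constant that depends on likelihood ratios. Sampling bounds are known to be tight in $\ell_p$-norms for suitably chosen polytopes \cite{MPVW}. In our case the polytope is prescribed, and each hidden state may use an arbitrary product kernel instead of a vertex. We know of no earlier quantitative lower bound on the error for $m\geq q^n$.

We prove that for fixed $q$ the worst-case error has exact order $q^n/m$ in the whole range $q^n\leq m\leq d^n/n^{O(\log n)}$. This is Theorem \ref{ThmMain}. The examples are constructed in Sections \ref{SectWitness} to \ref{SectStat}. In Section \ref{SectComp} we compare this with the worst case among systems with $\Phi_{CII}=0$, for which the error consists entirely of spurious integration. Theorem \ref{ThmSplit} gives its exponential rate, which leaves the general rate at $m=q^{(2-1/q)n}$.

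\subsection{Split Models and Rules}

Throughout, $q\geq2$ is a fixed integer, $d=q^2-q+1$, and $\log$ is the natural logarithm. Every node takes values in $A=\mathbb Z/q\mathbb Z$. The states of the network at two consecutive times are $X,Y\in A^n$. A \emph{system} is a strictly positive distribution $P(x,y)$ whose two marginals agree, that is, one time step of a stationary Markov process.

Let $\K^m$ be the compact set of kernels
\begin{equation}\label{EqKernel}
K(y|x)=\sum_{w=1}^m p(w)\prod_{i=1}^nK_i(y_i|x_i,w),
\end{equation}
and let $\K$ be the union of these sets. We write $\pi K$ for the distribution $\pi(x)K(y|x)$.

A \emph{rule} is a tuple $f=(f^s)_{s\in A}$ of words $f^s\in A^n$. It acts on an input $x$ node by node, $f(x)_i=f_i^{x_i}$. In particular $f^s=f(\bar s)$, where $\bar s=(s,\dots,s)$. The $q^{qn}$ rules form a group under entrywise addition. A distribution $\nu$ on rules defines the kernel
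\[
K_\nu(y|x)=\nu\{f: f(x)=y\}.
\]
Every product kernel has this form, with independent entries $f^s_i$. Hence $\K$ is the polytope of all $K_\nu$.

For any distribution $P$ on $A^n\times A^n$ put
\[
\ell_P(K)=-\sum_{x,y}P(x,y)\log K(y|x).
\]
The measures of Reference \cite{LA} can then be written as
\[
\Phi^m_{CII}(P)=\min_{K\in\K^m}\ell_P(K)-H(Y|X),\qquad
\Phi_{CII}(P)=\min_{K\in\K}\ell_P(K)-H(Y|X).
\]
Here we used that the optimal marginal of $X$ is the one of $P$. Allowing zeros in (\ref{EqKernel}) does not change the infima. Note that $\Phi_{CII}(P)=0$ holds exactly when $P=\pi K$ with $K\in\K$.

\section{The Truncation Error}

\subsection{Definition and Main Result}

\begin{Definition}[Truncation Error]
The truncation error of $P$ is $\err_m(P)=\Phi^m_{CII}(P)-\Phi_{CII}(P)$. We denote its supremum over all systems with $n$ nodes by $\Delta(n,m)$, and its supremum over those with $\Phi_{CII}(P)=0$ by $\Delta_0(n,m)$.
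\end{Definition}

Two standard arguments give upper bounds. The first is the risk bound for Laplace's add-one estimator, see for example Reference \cite{MG}, and the second is Carath\'eodory's theorem.

\begin{Proposition}\label{PropUpper}
Every distribution $P$ satisfies $\err_m(P)\leq\log\bigl(1+\frac{q^n-1}{m}\bigr)$. If $m\geq d^n$, then $\err_m(P)=0$.
\end{Proposition}

The first bound uses randomly drawn rules with equal weights. One might expect that optimizing the weights and the kernels does much better once $m$ is exponentially larger than $q^n$. Our main result shows that in the worst case it gains only a constant factor.

\begin{Theorem}\label{ThmMain}
There are constants $c_1,c_2>0$, depending only on $q$, such that
\[
c_1\frac{q^n}{m}\;\leq\;\Delta(n,m)\;\leq\;\frac{q^n}{m}
\]
for all $n\geq2$ and all $m$ with $q^n\leq m\leq d^n e^{-c_2\log^2n}$.
\end{Theorem}

\begin{Corollary}\label{Cor}
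Let $m(n,\varepsilon)$ be the least $m$ with $\Delta(n,m)\leq\varepsilon$. For all sufficiently large $n$ and all $0<\varepsilon<c_1$,
\[
\min\Bigl\{c_1\frac{q^n}{\varepsilon},\;d^ne^{-c_2\log^2n}\Bigr\}\leq m(n,\varepsilon)\leq\min\Bigl\{\Bigl\lceil\frac{q^n}{\varepsilon}\Bigr\rceil,\;d^n\Bigr\}.
\]
\end{Corollary}

For binary nodes, accuracy $(2/3)^n$ therefore already requires $3^{n-o(n)}$ hidden states, while $3^n$ states give the exact value. The next three sections describe the construction behind the lower bound. All proofs are given in Appendix \ref{AppProofs}.

\subsection{Witness Schemes}\label{SectWitness}

We want to force a good approximation to spend one hidden state on each rule of a large family. The constant inputs $\bar s$ will restrict the rules that can be used. Other inputs will reveal that a particular rule is missing.

\begin{Definition}[Witness Scheme]
Given sets $C^s\subseteq A^n$, $s\in A$, call a rule $f$ \emph{admissible} if $f^s\in C^s$ for all $s$. A \emph{witness scheme} on $n$ nodes consists of such sets, a family $F$ of $M\geq1$ admissible rules, and for each $f\in F$ a set $T_f$ of $r\geq1$ inputs, such that
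\begin{equation}\label{EqWitness}
x\in T_f,\quad g\text{ admissible},\quad g(x)=f(x)\quad\Longrightarrow\quad g=f.
\end{equation}
The elements of $T_f$ are the \emph{witnesses} of $f$, and we put $T=\bigcup_{f\in F}T_f$. The \emph{load} of an arbitrary rule $g$ and the load of the scheme are
\[
L(g)=\sum_{f\in F}\bigl|\{x\in T_f:g(x)=f(x)\}\bigr|,\qquad L=\max_gL(g).
\]
The scheme is \emph{separated} if distinct words of the same set $C^s$ always differ in at least two positions.
\end{Definition}

The average of $L(g)$ over all rules is $\bar L=Mr/q^n$. By (\ref{EqWitness}), an input contributes to $L(g)$ for at most one $f$. Therefore
\begin{equation}\label{EqLoad}
\max\{r,\bar L\}\leq L\leq\min\{q^n,Mr\}.
\end{equation}

The following example uses the fact that sets of equal size form an antichain.

\begin{Example}\label{ExBasic}
Let $qj\leq b$. The scheme $\mathcal B(b,j)$ has $b$ nodes, and each $C^s$ consists of the words with exactly $j$ nonzero entries. The family $F$ contains the admissible rules whose $q$ words have pairwise disjoint supports. An input $x$ is a witness of $f$ if $x_i=s$ whenever $f^s_i\neq0$.

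If an admissible $g$ agrees with $f$ on such an input, then $g^s$ has all $j$ nonzero entries of $f^s$, and hence $g^s=f^s$. So (\ref{EqWitness}) holds, and
\begin{equation}\label{EqBasic}
M=\frac{b!}{(b-qj)!\,(j!)^q}\,(q-1)^{qj},\qquad r=q^{b-qj}.
\end{equation}
For instance, let $q=2$, $b=3$ and $j=1$. The rule with $f^0=100$ and $f^1=010$ has the witnesses $010$ and $011$. No other admissible rule maps either of them to $110$.
\end{Example}

Additional nodes can be used to enlarge a scheme or to separate it.

\begin{Lemma}\label{LemPad}
Each of the following can be achieved by adding one node to a witness scheme, without changing $r$ or $|T|$ and without increasing $L$.
\begin{itemize}
\item[(a)] The number $M$ is multiplied by $q$.
\item[(b)] The scheme becomes separated and $M$ stays the same.
\end{itemize}
\end{Lemma}

Donohue and Wolfe \cite{DW} observe that a parity constraint on the constant inputs forces every hidden state to act deterministically. We need a robust version of their observation, with a constant that does not depend on $n$.

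\begin{Lemma}\label{LemRound}
Consider a separated scheme and a kernel $K\in\K^m$, and put
\[
\eta=\frac1q\sum_{s\in A}\bigl(1-K(C^s|\bar s)\bigr).
\]
Then there are a distribution $\nu$ on rules and a set $G$ of at most $m$ admissible rules with $K=K_\nu$ and $\nu(G)\geq1-9q\eta$.
\end{Lemma}

If $M\geq2m$, then $G$ misses half of $F$. The witnesses of the missing rules have to be served by rules outside $G$, and these are penalized on the constant inputs. The load limits how many witnesses one such rule can serve. This leads to the following bounds.

\begin{Proposition}\label{PropScheme}
Suppose that there is a separated witness scheme on $n$ nodes with $M\geq2m$. Then there are distributions $P$ and $P'$ on $A^n\times A^n$ such that
\begin{itemize}
\item[(a)] $\displaystyle \err_m(P)\geq\frac{r}{90\,q\,L}$,
\item[(b)] $\Phi_{CII}(P')=0$ and $\displaystyle \err_m(P')\geq\frac{r}{40\,q\,|T|}$.
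\end{itemize}
\end{Proposition}

\subsection{Balancing the Load}

Since $r/\bar L=q^n/M$, part (a) has the desired order when $L$ is comparable to $\bar L$ and $M$ is comparable to $m$. The schemes $\mathcal B(b,j)$ do not suffice for this. A rule whose output is a fixed word with $qj$ nonzero entries has load $q^{b-O(\log b)}$, and this is exponentially larger than $\bar L$ when $M$ is close to $d^b$.

We therefore arrange the nodes in blocks and shift the rules of each block by a random amount that depends on the rule in the preceding blocks. The idea is similar to that of a random tree code. A witness still identifies its rule, block after block. A competing rule, however, meets so many different shifts that its load averages out. In order to quantify this, we define the \emph{spread} of a scheme as
\[
S=\max_{s\in A,\;u\in C^s}\Bigl|\bigcup_{f\in F:\,f^s=u}T_f\Bigr|.
\]
The scheme $\mathcal B(b,j)$ has $S\leq q^{b-j}$, because $f^s$ fixes $j$ entries of every witness of $f$.

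\begin{Lemma}\label{LemConcat}
Consider witness schemes on $n$ and on $b$ nodes, whose parameters carry the indices $1$ and $2$ respectively. Let $\delta>0$ satisfy
\begin{equation}\label{EqCond}
2\delta^2\,\bar L_1/S_1>q^{4b+2}(n+b)\log q.
\end{equation}
Then there is a witness scheme on $n+b$ nodes with
\[
M=M_1M_2,\qquad r=r_1r_2,\qquad S\leq S_1S_2,\qquad L/\bar L\leq(1+\delta)\,L_1/\bar L_1.
\]
\end{Lemma}

The ratio $L_2/\bar L_2$ does not appear in the conclusion. We can thus start with a block of constant size and append blocks of geometrically growing size, while $L/\bar L$ stays bounded. Each of the $O(\log N)$ blocks loses only a polynomial factor in $M$.

\begin{Proposition}\label{PropBalanced}
There are constants $c_3$ and $\Lambda$, depending only on $q$, and for every positive multiple $N$ of $d$ a witness scheme on $N$ nodes with $M_N$ rules, such that
\[
M_N\geq d^Ne^{-c_3\log^2N},\qquad M_N\leq d^{\,d}M_{N-d},\qquad L\leq\Lambda\bar L,
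\]
where $M_0=1$.
\end{Proposition}

\subsection{Stationarity}\label{SectStat}

The distributions in Proposition \ref{PropScheme} need not be stationary or strictly positive. A bounded number of additional nodes moves them into the setting of Reference \cite{LA}.

\begin{Lemma}\label{LemStat}
Let $P$ be any distribution on $A^n\times A^n$.
\begin{itemize}
\item[(a)] We have $\Delta(n+3,m)\geq\frac13\err_m(P)$.
\item[(b)] If $\Phi_{CII}(P)=0$, then $\Delta_0(n+1,m)\geq\frac14\err_m(P)$.
\end{itemize}
\end{Lemma}

Theorem \ref{ThmMain} follows by applying part (a) and Proposition \ref{PropScheme}(a) to the balanced schemes.

\subsection{Comparison with Split Systems}\label{SectComp}

In a split system the input is independent of the rule. This is why Proposition \ref{PropScheme}(b) contains $|T|$ in place of the load. The next result shows that the loss cannot be avoided. For $0\leq k<n$ put
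\[
v_k=\sum_{i\leq k}\binom ni(q^2-q)^i,\qquad \tau_k=\sum_{i>k}\binom ni(q-1)^i.
\]

\begin{Proposition}\label{PropSplitUpper}
If $\Phi_{CII}(P)=0$ and $m\geq4v_k$, then
\[
\err_m(P)\leq289\,\bigl(2+\log(mq^n)\bigr)\,\frac{\tau_k}{m}.
\]
\end{Proposition}

The proof reproduces all interactions of at most $k$ nodes exactly and pays only for those of higher order. Matching leading moments and paying for a spectral tail is an idea known from kernel quadrature \cite{HOL}. We implement it by repeatedly moving to a vertex of a polytope, in the manner of Beck and Fiala \cite{BF}.

This bound and Example \ref{ExBasic} match on the exponential scale. Let
\[
h_q(\kappa)=\kappa\log_q(q-1)-\kappa\log_q\kappa-(1-\kappa)\log_q(1-\kappa)
\]
be the $q$-ary entropy function, which has its unique maximum $1$ at $\kappa=1-1/q$. The function $\psi(\kappa)=\kappa+h_q(\kappa)$ increases strictly on $[0,1-1/d]$, with $\psi(1-1/q)=2-1/q$ and $\psi(1-1/d)=\log_qd$. We write $\psi^{-1}$ for its inverse on this interval.

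\begin{Theorem}\label{ThmSplit}
Fix $1\leq\beta<\log_qd$ and let $m=\lceil q^{\beta n}\rceil$. As $n\to\infty$,
\[
\Delta_0(n,m)=q^{-\alpha(\beta)n+o(n)},\qquad
\alpha(\beta)=\begin{cases}\beta-1&\text{if }\beta\leq2-1/q,\\ \psi^{-1}(\beta)&\text{if }\beta\geq2-1/q.\end{cases}
\]
\end{Theorem}

For the same $m$, Theorem \ref{ThmMain} gives $\Delta(n,m)=q^{-(\beta-1)n+O(1)}$. If $\beta>2-1/q$, then $\alpha=\beta-h_q(\alpha)>\beta-1$, so $\Delta/\Delta_0$ grows exponentially in $n$. Table \ref{Tab} lists some values for binary nodes.

\begin{table}[ht]
\centering
\caption{The exponents of the worst-case error for $q=2$, rounded to three decimals. The last column is the limit as $\beta$ increases to $\log_23$.}\label{Tab}
\begin{tabular}{lccccc}
$\beta$ & 1.250 & 1.500 & 1.543 & 1.571 & 1.585\\
\hline
all systems, $\beta-1$ & 0.250 & 0.500 & 0.543 & 0.571 & 0.585\\
systems with $\Phi_{CII}=0$, $\alpha(\beta)$ & 0.250 & 0.500 & 0.550 & 0.600 & 0.667
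\end{tabular}
\end{table}

\section{Discussion}

We have determined how much accuracy a given number of hidden states guarantees in the calculation of $\Phi_{CII}$. In the range of Theorem \ref{ThmMain} the answer is $q^n/m$, up to a constant depending on $q$. No choice of starting points for the em-algorithm and no other optimization method can improve this order, because the error is already present at the global minimum. The fast convergence observed in Reference \cite{LA} therefore does not extend to a guarantee of better order for all systems.

The two theorems also separate two tasks that might seem equivalent. One is to approximate the elements of the split model, and the other is to approximate the divergence of an arbitrary system from it. Above $q^{(2-1/q)n}$ hidden states the first task has a strictly better error exponent. A value of $m$ that is accurate for all split systems can thus be exponentially less accurate for a system with causal cross-connections. Since our upper bounds do not use stationarity, Theorem \ref{ThmSplit} also gives the exponential trade-off between shared randomness and KL-divergence for simulating $n$-party Bell-local correlations with $q$ inputs and outputs, under a known worst-case input distribution.

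The results have limits. The constants $c_1$ and $c_2$ obtained from the proof are poor, so the lower bound is a statement about large networks. The examples are constructed for the purpose, and we make no claim about Ising models. Finally, we do not determine the order of $\Delta(n,m)$ between $d^ne^{-c_2\log^2n}$ and $d^n$. The factor $e^{-c_2\log^2n}$ comes from fixing the number of nonzero entries in every block, and we do not know whether it can be replaced by a constant.

\appendix
\section{Inequalities}\label{AppIneq}

For distributions $P,Q$ on a finite set, the Hellinger distance is given by $\He(P,Q)^2=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. It is a metric, and its square is at most each of
\[
D(P\parallel Q),\qquad \sum_z|P(z)-Q(z)|,\qquad \sum_z\frac{(P(z)-Q(z))^2}{Q(z)}.
\]
For every event $Z$ we obtain
\begin{equation}\label{EqEvent}
D(P\parallel Q)\geq\bigl(\sqrt{P(Z)}-\sqrt{Q(Z)}\bigr)^2\geq\tfrac12P(Z)-Q(Z).
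\end{equation}
Conversely, if $P(z)\leq R\,Q(z)$ for all $z$, then an inequality of Birg\'e and Massart \cite{BM} states that
\begin{equation}\label{EqBM}
D(P\parallel Q)\leq(2+\log R)\He(P,Q)^2.
\end{equation}

We also use McDiarmid's inequality \cite{McD}. Let $\Psi$ be a function of finitely many independent random variables, which changes by at most $b_i$ when only the $i$-th variable is changed. Then for $t>0$
\begin{equation}\label{EqMcD}
\Pr[\Psi\geq\E\Psi+t]\leq\exp\Bigl(-2t^2\Big/\sum_ib_i^2\Bigr).
\end{equation}

\section{Proofs}\label{AppProofs}

\begin{proof}[Proof of Proposition \ref{PropUpper}]
Let $K_\mu$ minimize $\ell_P$ on $\K$. Draw $m-1$ rules independently from $\mu$, and let $N(x,y)$ count those that map $x$ to $y$. The kernel
\[
K(y|x)=\frac{N(x,y)+1}{m-1+q^n}
\]
is a mixture of these rules and the uniform kernel, so $K\in\K^m$. The variable $N(x,y)$ is binomial with success probability $p=K_\mu(y|x)$, and hence
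\[
\E\,\frac{p}{N(x,y)+1}=\frac{1-(1-p)^m}{m}\leq\frac1m.
\]
Jensen's inequality gives $\E[\ell_P(K)-\ell_P(K_\mu)]\leq\log\frac{m-1+q^n}{m}$, which proves the first claim.

A \emph{monomial of degree $k$} is a function on rules of the form
\begin{equation}\label{EqMono}
f\mapsto\prod_{i\in I}\one[f_i^{s_i}=a_i],\qquad |I|=k,\quad s_i\in A,\quad a_i\in A\setminus\{0\}.
\end{equation}
There are $\binom nk(q^2-q)^k$ of degree $k$, and $d^n$ in total, including the constant. For fixed $x$, the monomials with $s_i=x_i$ for all $i\in I$ span all functions of $f(x)$. Thus $K_\nu$ depends affinely on $d^n-1$ moments of $\nu$. By Carath\'eodory's theorem every element of $\K$ is a mixture of at most $d^n$ rules.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemPad}]
For (a), replace $C^0$ by $C^0\times A$ and every other $C^s$ by $C^s\times\{0\}$. For (b), append to every word of every $C^s$ the sum of its entries. Two words that differed in exactly one position then differ in two.

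In both cases the new family consists of all admissible extensions of rules $f\in F$, with the witness sets $T_f\times\{0\}$. Each $f$ has $q$ extensions in (a) and one in (b). The old nodes identify $f$, and different extensions of $f$ have different outputs at the new node. Hence (\ref{EqWitness}) holds. For the same reason the load of a rule is at most the old load of its restriction to the old nodes.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemRound}]
First let $Y$ have a product distribution $R=\prod_iR_i$ on $A^n$. Let $C$ be one of the sets $C^s$, let $\eta_R=1-R(C)$, and let $u$ be a most likely word. We claim that
\begin{equation}\label{EqMode}
\Pr[Y\neq u\text{ or }Y\notin C]\leq9\eta_R.
\end{equation}
Put $\rho(y)=\sum_i(1-R_i(y_i))$ and $v=\E\rho(Y)$. Obtain $Y^{(i)}$ from $Y$ by drawing the $i$-th entry again, independently. If $Y\in C$ and $Y^{(i)}\neq Y$, then $Y^{(i)}\notin C$, because the scheme is separated. The pair $(Y,Y^{(i)})$ is exchangeable, so
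\[
\begin{split}
\E\bigl[\rho(Y)\one[Y\in C]\bigr]&=\sum_i\Pr[Y\in C,\,Y^{(i)}\neq Y]\\
&\leq\sum_i\Pr[Y^{(i)}\notin C,\,Y^{(i)}\neq Y]=\E\bigl[\rho(Y)\one[Y\notin C]\bigr].
\end{split}
\]
The right side is therefore at least $v/2$. Since $\rho(Y)$ is a sum of independent variables in $[0,1]$, we have $\E\rho(Y)^2\leq v^2+v$. The Cauchy--Schwarz inequality yields $v^2/4\leq\eta_R(v^2+v)$, and so $v/(1+v)\leq4\eta_R$. Moreover,
\[
1-R(u)\leq\sum_i\bigl(1-R_i(u_i)\bigr)\leq\sum_i\Bigl(1-\sum_{a\in A}R_i(a)^2\Bigr)=v.
\]
Hence $1-R(u)\leq\min\{1,v\}\leq2v/(1+v)\leq8\eta_R$, which gives (\ref{EqMode}).

Now write the $w$-th product kernel in (\ref{EqKernel}) as $K_{\nu_w}$, and let $\eta_w$ be its value of $\eta$. Under $\nu_w$ the word $f^s$ has the product distribution $K_{\nu_w}(\cdot|\bar s)$. Let $g_w$ be a rule made of most likely words. By (\ref{EqMode}) and a union bound over $s$, a rule drawn from $\nu_w$ is admissible and equal to $g_w$ with probability at least $1-9q\eta_w$. Take $\nu=\sum_wp(w)\nu_w$, and let $G$ consist of those $g_w$ that are admissible. The claim follows from $\eta=\sum_wp(w)\eta_w$.
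\end{proof}

\begin{proof}[Proof of Proposition \ref{PropScheme}]
Removing rules from $F$ increases neither $L$ nor $|T|$, so we assume $M=2m$. Let $K^*\in\K$ be the uniform mixture of the rules in $F$. For a distribution $P$ and $K\in\K^m$ write
\[
\Gamma_P(K)=\ell_P(K)-\ell_P(K^*).
\]
This is linear in $P$, and $\err_m(P)\geq\min_{K\in\K^m}\Gamma_P(K)$. In all cases below $\ell_P(K^*)$ is finite and $P$ does not depend on $K$.

Fix $K\in\K^m$ and take $\eta,\nu,G$ from Lemma \ref{LemRound}. Let $P_0=\pi_0K^*$, where $\pi_0$ is uniform on the $q$ constant inputs. Since $K^*(C^s|\bar s)=1$, the log-sum inequality gives
\begin{equation}\label{EqTest}
\Gamma_{P_0}(K)\geq-\frac1q\sum_s\log K(C^s|\bar s)\geq\eta.
\end{equation}
Divide $F$ into sets $F_1,F_2$ of size $m$ with $F_2\cap G=\emptyset$, and put
\[
Z_i=\{(x,f(x)):f\in F_i,\ x\in T_f\},\qquad i=1,2.
\]
By (\ref{EqWitness}) these sets are disjoint, each has $mr$ elements, and $K^*(y|x)=1/(2m)$ on both. Say that a rule $g$ produces $(x,y)$ if $g(x)=y$. A rule in $G$ produces at most $r$ pairs of $Z_1$ and no pair of $Z_2$. Any rule produces at most $L$ pairs of $Z_1\cup Z_2$.

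(a) With $t=9q\eta L/r$, averaging over $\nu$ gives
\[
\sum_{(x,y)\in Z_1}K(y|x)\leq r(1+t),\qquad\sum_{(x,y)\in Z_2}K(y|x)\leq rt.
\]
Let $P_1$ be uniform on $Z_1\cup Z_2$. This union does not depend on $K$. By Jensen's inequality on each $Z_i$, and by $\log u\leq u-1$,
\[
\begin{split}
\Gamma_{P_1}(K)&\geq-\tfrac12\log\bigl(2(1+t)\bigr)-\tfrac12\log(2t)\\
&=\log2-\tfrac12\log(16t)-\tfrac12\log(1+t)\geq1-9t.
\end{split}
\]
For $t=0$ the left side is infinite. Put $p=r/(90qL)$, so that $\eta=10pt$, and $p\leq1/10$ by (\ref{EqLoad}). For $P=(1-p)P_0+pP_1$ we obtain with (\ref{EqTest})
\[
\Gamma_P(K)\geq(1-p)\,10pt+p(1-9t)\geq p.
\]

(b) Let $\pi_1$ be uniform on $T$ and $P_2=\pi_1K^*$. Then $P_2(Z_2)=r/(2|T|)$, whereas $(\pi_1K)(Z_2)\leq1-\nu(G)\leq9q\eta$. By (\ref{EqEvent}),
\[
\Gamma_{P_2}(K)=D(P_2\parallel\pi_1K)\geq\frac{r}{4|T|}-9q\eta.
\]
Put $p=1/(10q)$ and $P'=(1-p)P_0+pP_2$. This distribution has the kernel $K^*$, so $\Phi_{CII}(P')=0$. Since $1-p\geq9qp$, adding (\ref{EqTest}) gives $\Gamma_{P'}(K)\geq r/(40q|T|)$.
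\end{proof}

\begin{proof}[Proof of Lemma \ref{LemConcat}]
For all $s\in A$ and $u\in C_1^s$ choose independent uniform words $\sigma^s(u)\in A^b$. For an admissible rule $f$ of the first scheme, $\sigma(f)=(\sigma^s(f^s))_{s\in A}$ is then a uniformly distributed rule on $b$ nodes. Define
\[
C^s=\bigl\{(u,\,u'+\sigma^s(u)):u\in C_1^s,\ u'\in C_2^s\bigr\}.
\]
The admissible rules are exactly the rules $(f,f'+\sigma(f))$ with $f$ and $f'$ admissible in the two given schemes. Let $F$ contain those with $f\in F_1$ and $f'\in F_2$, with the witness sets $T_f\times T_{f'}$.

Suppose that an admissible rule agrees with such a rule on one of its witnesses. By (\ref{EqWitness}) for the first scheme, it has the same $f$ and hence the same shift. By (\ref{EqWitness}) for the second scheme, it has the same $f'$. We thus have a witness scheme for every $\sigma$, with $M=M_1M_2$, $r=r_1r_2$ and $\bar L=\bar L_1\bar L_2$. The $s$-th word of $(f,f'+\sigma(f))$ determines the $s$-th words of $f$ and $f'$, so $S\leq S_1S_2$.

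Fix a rule $(g,g')$ on $n+b$ nodes and put $a_f=|\{x\in T_f:g(x)=f(x)\}|$ for $f\in F_1$. Then $\sum_fa_f\leq L_1$, and the load of $(g,g')$ is
\[
\Psi=\sum_{f\in F_1}a_f\,L_2\bigl(g'-\sigma(f)\bigr),\qquad\text{with }\ \E\Psi\leq L_1\bar L_2.
\]
Since $0\leq L_2(\cdot)\leq q^b$, changing the single variable $\sigma^s(u)$ changes $\Psi$ by at most $q^ba(s,u)$, where $a(s,u)=\sum_{f\in F_1:\,f^s=u}a_f$. Every input is counted in at most one $a_f$, so $a(s,u)\leq S_1$. Also $\sum_{s,u}a(s,u)\leq qL_1$. Therefore
\[
\sum_{s,u}\bigl(q^ba(s,u)\bigr)^2\leq q^{2b+1}S_1L_1.
\]
Using (\ref{EqMcD}), then $L_1\geq\bar L_1$ and $\bar L_2\geq q^{-b}$, and finally (\ref{EqCond}), we get
\[
\Pr\bigl[\Psi>(1+\delta)L_1\bar L_2\bigr]
\leq\exp\Bigl(-\frac{2\delta^2L_1\bar L_2^2}{q^{2b+1}S_1}\Bigr)
\leq\exp\Bigl(-\frac{2\delta^2\bar L_1}{q^{4b+1}S_1}\Bigr)<q^{-q(n+b)}.
\]
There are $q^{q(n+b)}$ rules $(g,g')$. Hence some $\sigma$ satisfies $L\leq(1+\delta)L_1\bar L_2$.
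\end{proof}

\begin{proof}[Proof of Proposition \ref{PropBalanced}]
For a positive multiple $b$ of $d$ let $\mathcal B_b=\mathcal B(b,(q-1)b/d)$. By (\ref{EqBasic}) it has
\[
M=d^{\,b}\omega_b,\qquad r=q^{b/d},\qquad S\leq q^{b-(q-1)b/d}.
\]
Here $\omega_b$ is the probability that a multinomial vector with $b$ trials and the $q+1$ probabilities $\frac1d,\frac{q-1}d,\dots,\frac{q-1}d$ equals its mean. The mean is an integer vector and therefore a most likely value. There are at most $(b+1)^q$ values, so $\omega_b\geq(b+1)^{-q}$. Adding an independent vector cannot increase the largest point probability, so $\omega_{b+d}\leq\omega_b\leq1$.

Put $\gamma=d\,q^{q/d-2}$. Since $q^2=d+q-1$,
\[
\log\gamma=\frac qd\log q-\log\Bigl(1+\frac{q-1}{d}\Bigr)\geq\frac{q\log q-q+1}{d}>0.
\]
Fix $\theta\in(0,1]$ with $q^{4\theta}\leq\sqrt\gamma$. Let $n_0\geq2d/\theta$ be a multiple of $d$, to be chosen below, and define $n_{i+1}=n_i+d\lfloor\theta n_i/d\rfloor$. Then
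\[
(1+\theta/2)\,n_i\leq n_{i+1}\leq(1+\theta)\,n_i.
\]

Given $N$, cut $\{1,\dots,N\}$ after every $n_i<N$. This yields $k\leq2+\log N/\log(1+\theta/2)$ blocks, whose lengths $b_1,\dots,b_k$ are multiples of $d$. Define $M_N=d^N\omega_{b_1}\cdots\omega_{b_k}$. As $N\geq3$, we have
\[
M_N\geq d^N(N+1)^{-qk}\geq d^Ne^{-c_3\log^2N}
\]
with a constant $c_3$ that does not depend on $n_0$. Passing from $N-d$ to $N$ either lengthens the last block or adds a new one, so $M_N\leq d^{\,d}M_{N-d}$. We now choose $n_0$ so large that
\begin{equation}\label{EqNzero}
\gamma^{n/2}e^{-c_3\log^2n}>n^3q^2\log q\qquad\text{for all }n\geq n_0.
\end{equation}

We construct by induction schemes on $N$ nodes with $M_N$ rules, $r=q^{N/d}$ and $S\leq q^{N-(q-1)N/d}$. For $N\leq n_0$ take $\mathcal B_N$. By (\ref{EqLoad}) it has $L/\bar L\leq q^{n_0}$. For $n_i<N\leq n_{i+1}$ put $n=n_i$ and $b=N-n\leq\theta n$. The scheme already constructed on $n$ nodes satisfies
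\[
\bar L/S\geq M_n\,q^{n/d-n}\,q^{-n+(q-1)n/d}\geq\gamma^ne^{-c_3\log^2n}.
\]
Since $q^{4b}\leq\gamma^{n/2}$ and $n+b\leq2n$, inequality (\ref{EqNzero}) implies (\ref{EqCond}) with $\delta=1/n$. Applying Lemma \ref{LemConcat} to this scheme and $\mathcal B_b$ gives the scheme on $N$ nodes. All schemes obtained in this way have
\[
L/\bar L\leq\Lambda:=q^{n_0}\prod_{i\geq0}(1+1/n_i),
\]
and the product converges because the $n_i$ grow geometrically.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemStat}]
We first note that $\err_m$ is continuous. The function $P\mapsto\min_{K\in\K^m}\ell_P(K)$ is the infimum of the continuous functions belonging to strictly positive $K$, so it is upper semicontinuous. It is also the minimum over a compact set of a jointly lower semicontinuous function, so it is lower semicontinuous. The same applies to $\K$.

(a) We add three nodes that cycle through the states $e_1=100$, $e_2=010$, $e_3=001$, with indices modulo $3$. For $(X,Y)\sim P$ let $P_1,P_2,P_3$ be the distributions of $(X,Y)$, $(Y,Y)$ and $(Y,X)$. Define
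\[
\hat P\bigl((x,e_j),(y,e_{j+1})\bigr)=\tfrac13P_j(x,y).
\]
The second marginal of $P_j$ is the first marginal of $P_{j+1}$, so the marginals of $\hat P$ agree.

Let $\hat K=K_\nu\in\K^m$ be a kernel on $n+3$ nodes with $\ell_{\hat P}(\hat K)<\infty$. Let $\lambda_j$ be the probability under $\nu$ that the three new nodes map $e_j$ to $e_{j+1}$. By (\ref{EqKernel}),
\[
\hat K(y,e_{j+1}|x,e_j)=\lambda_jK_j(y|x)
\]
with kernels $K_j\in\K^m$ on $n$ nodes. No rule performs both $e_j\mapsto e_{j+1}$ and $e_{j+1}\mapsto e_{j+2}$, since the new node with index $j+2$ has input $0$ in both transitions but different outputs. Thus $\lambda_1+\lambda_2+\lambda_3\leq1$, and
\[
\ell_{\hat P}(\hat K)=\frac13\sum_j\bigl(\ell_{P_j}(K_j)-\log\lambda_j\bigr)\geq\log3+\frac13\sum_j\ell_{P_j}(K_j).
\]
Conversely, for arbitrary $K_1,K_2,K_3\in\K$ the right side is attained in $\K$: choose $j$ uniformly, apply $K_j$, and let the new nodes output $e_{j+1}$. It follows that
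\[
\err_m(\hat P)\geq\frac13\sum_j\err_m(P_j)\geq\frac13\err_m(P).
\]
Mixing $\hat P$ with a positive amount of the uniform distribution gives a system. Continuity proves (a).

(b) Write $P=\pi K$ with $K\in\K$. On $n+1$ nodes define, for every $a\in A$,
\[
\hat K(y,0|x,a)=\tfrac12K(y|x),\qquad\hat K(y,1|x,a)=\tfrac12\pi(y).
\]
This is a mixture of rules, so $\hat K\in\K$. Every stationary distribution $\hat\pi$ of $\hat K$ satisfies $\hat\pi(x,1)=\pi(x)/2$.

For any $\hat J\in\K^m$ on $n+1$ nodes we have $\hat J(y,0|x,1)=\lambda J(y|x)$, with $J\in\K^m$ and $\lambda$ independent of $x$. We keep only the inputs $(x,1)$ and apply the chain rule to the output of the new node. This gives
\[
D(\hat\pi\hat K\parallel\hat\pi\hat J)\geq\sum_x\frac{\pi(x)}2\cdot\frac12\,D\bigl(K(\cdot|x)\parallel J(\cdot|x)\bigr)\geq\frac14\err_m(P).
\]
Hence $\err_m(\hat\pi\hat K)\geq\frac14\err_m(P)$ for every stationary $\hat\pi$. Finally, mix $\hat K$ with a positive amount of the uniform kernel. Together with its stationary distribution this defines a system with $\Phi_{CII}=0$. As the amount tends to zero, a subsequence of these systems converges to some $\hat\pi\hat K$ with $\hat\pi$ stationary. Continuity proves (b).
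\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
The upper bound follows from Proposition \ref{PropUpper}. For the lower bound choose $c_2$ so large that the assumptions on $n$ and $m$ imply
\[
n\geq d+4\qquad\text{and}\qquad2m\leq d^{\,n-d-3}e^{-c_3\log^2n}.
\]
By Proposition \ref{PropBalanced}, the largest multiple $N'\leq n-4$ of $d$ then satisfies $M_{N'}\geq2m$. Let $N\leq N'$ be the least non-negative multiple of $d$ with
\[
M:=M_N\,q^{n-4-N}\geq2m.
\]
Since $m\geq q^n$, we have $N>0$. The minimality of $N$ and $M_N\leq d^{\,d}M_{N-d}$ give $M\leq2d^{\,d}m$.

Take the scheme of Proposition \ref{PropBalanced} on $N$ nodes. Apply Lemma \ref{LemPad}(a) $n-4-N$ times and then Lemma \ref{LemPad}(b). The result is a separated scheme on $n-3$ nodes with $M$ rules and
\[
\frac rL\geq\frac{q^N}{\Lambda M_N}=\frac{q^{n-4}}{\Lambda M}\geq\frac{q^{n-4}}{2d^{\,d}\Lambda\,m}.
\]
Proposition \ref{PropScheme}(a) and Lemma \ref{LemStat}(a) prove the claim with $c_1=1/(540\,q^5d^{\,d}\Lambda)$.
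\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
The upper bound follows from Proposition \ref{PropUpper}. For large $n$ the range in Theorem \ref{ThmMain} contains $q^n$, so $\Delta(n,q^n)\geq c_1>\varepsilon$. As $\Delta$ does not increase with $m$, we have $m(n,\varepsilon)>q^n$. Either $m(n,\varepsilon)$ exceeds $d^ne^{-c_2\log^2n}$, or the theorem gives $\varepsilon\geq c_1q^n/m(n,\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropSplitUpper}]
Write $P=\pi K_\mu$. We first show that a distribution $\nu$ supported on exactly $N\geq m$ rules can be replaced by a distribution $\nu'$ supported on at most $3N/4$ rules, with
\begin{equation}\label{EqStep}
\He(\pi K_\nu,\pi K_{\nu'})\leq2\sqrt{\tau_k/N}.
\end{equation}

We work in the $N$-dimensional space $L^2(\nu)$. Let $V$ be the span of the monomials (\ref{EqMono}) of degree at most $k$. It contains the constants, and $\dim V\leq v_k\leq N/4$. Let $E_x$ be the space of functions of $f(x)$. It is spanned by the monomials with $s_i=x_i$, of which $\tau_k$ have degree greater than $k$. Hence the orthogonal complement of $E_x\cap V$ in $E_x$ has dimension at most $\tau_k$. Let $\Pi_x$ be the orthogonal projection onto this complement. For $h\perp V$, the projection of $h$ onto $E_x$ equals $\Pi_xh$.

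The operator $B=\sum_x\pi(x)\Pi_x$ is positive semidefinite with trace at most $\tau_k$. So at most $N/4$ of its eigenvalues exceed $4\tau_k/N$. Let $U$ be the space of functions orthogonal to $V$ and to the corresponding eigenvectors. Then $\dim U\geq N/2$.

Choose a vertex $h$ of the polytope $\{h\in U:|h|\leq1\text{ pointwise}\}$. At least $\dim U$ of its values are $\pm1$. Replacing $h$ by $-h$ if necessary, at least $N/4$ of them are $-1$. Since $h$ is orthogonal to the constants, $\nu'=(1+h)\nu$ is a distribution, and it is supported on at most $3N/4$ rules. The nonzero indicator functions of the events $\{f(x)=y\}$ form an orthogonal basis of $E_x$. Summing over the pairs with $K_\nu(y|x)>0$, we therefore get
\[
\begin{split}
\He(\pi K_\nu,\pi K_{\nu'})^2&\leq\sum_{x,y}\pi(x)\frac{\bigl(K_{\nu'}(y|x)-K_\nu(y|x)\bigr)^2}{K_\nu(y|x)}\\
&=\sum_x\pi(x)\|\Pi_xh\|^2=\langle h,Bh\rangle\leq\frac{4\tau_k}{N}\|h\|^2\leq\frac{4\tau_k}N.
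\end{split}
\]
This proves (\ref{EqStep}).

Starting from $\mu$, repeat this step until we reach a distribution $\nu$ supported on at most $m-1$ rules. By the triangle inequality,
\[
\He(P,\pi K_\nu)\leq2\sqrt{\tau_k/m}\,\sum_{i\geq0}(3/4)^{i/2}\leq15\sqrt{\tau_k/m}.
\]
The kernel $K=(1-\frac1m)K_\nu+\frac1mq^{-n}$ lies in $\K^m$. It satisfies $\He(\pi K_\nu,\pi K)^2\leq2/m\leq2\tau_k/m$, and hence $\He(P,\pi K)\leq17\sqrt{\tau_k/m}$. Since $P\leq mq^n\,\pi K$, the claim follows from (\ref{EqBM}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmSplit}]
Write $\alpha=\alpha(\beta)$. We use the estimates $\binom ni(q-1)^i=q^{h_q(i/n)n+O(\log n)}$ and $(qj)!/(j!)^q=q^{qj+O(\log n)}$ for $i,qj\leq n$, which follow from Stirling's formula.

We begin with the upper bound. For $\beta\leq2-1/q$ it follows from Proposition \ref{PropUpper}. Otherwise fix $\kappa$ with $1-1/q<\kappa<\alpha$ and put $k=\lfloor\kappa n\rfloor$. The function $\psi$ increases on $[0,\kappa]$ and $h_q$ decreases on $[\kappa,1]$, so
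\[
v_k=q^{\psi(\kappa)n+o(n)},\qquad\tau_k=q^{h_q(\kappa)n+o(n)}.
\]
As $\psi(\kappa)<\beta$, we have $m\geq4v_k$ for large $n$. Proposition \ref{PropSplitUpper} gives $\Delta_0(n,m)\leq q^{(h_q(\kappa)-\beta)n+o(n)}$. When $\kappa$ tends to $\alpha$, the coefficient $h_q(\kappa)-\beta$ tends to $-\alpha$.

For the lower bound fix $\kappa>\alpha$ and put $j=\lfloor\kappa n/q\rfloor$. We construct a scheme on $n-2$ nodes as follows.
\begin{itemize}
\item If $\beta\geq2-1/q$, we may assume $\kappa<1-1/d$. Take $\mathcal B(n-2,j)$. By (\ref{EqBasic}) it has $M=q^{\psi(\kappa)n+o(n)}$ rules, and $\psi(\kappa)>\beta$.
\item If $\beta<2-1/q$, we may assume $\kappa<1-1/q$. Put $b=\lfloor\kappa n/(1-1/q)\rfloor$, which is at most $n-2$ for large $n$. The scheme $\mathcal B(b,j)$ has $q^{(2-1/q)b+o(n)}=q^{b+\kappa n+o(n)}$ rules. Extending it to $n-2$ nodes by Lemma \ref{LemPad}(a) gives $M=q^{(1+\kappa)n+o(n)}$, and $1+\kappa>\beta$.
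\end{itemize}
In both cases $M\geq2m$ for large $n$, and $r/|T|\geq q^{-qj}\geq q^{-\kappa n}$. Applying Lemma \ref{LemPad}(b), Proposition \ref{PropScheme}(b) and Lemma \ref{LemStat}(b), in this order, gives
\[
\Delta_0(n,m)\geq\frac{q^{-\kappa n}}{160\,q}.
\]
Letting $\kappa$ tend to $\alpha$ completes the proof.
\end{proof}

\end{document}
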